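\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\hy}{\hat y}
\newcommand{\hV}{\widehat V}
\newcommand{\bo}{\bar\omega}
\newcommand{\tu}{\tilde u}
\newcommand{\one}{\mathbf 1}
\newcommand{\vol}{\operatorname{vol}}

\title{Asymptotic Theory for Honest Random Forests\\ with Nearly Linear Subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wager (2014) proved that honest random forests are asymptotically normal when the subsample size satisfies $s=o(n/(\log n)^d)$, where $n$ is the sample size and $d$ the dimension. We show that normality persists well beyond this range. Suppose that each tree places its cuts using one half of its subsample, and that the cuts are balanced in volume. Then the prediction, centered at the regression function and divided by a standard error computed from the forest weights, is asymptotically standard normal for $s$ up to $n/(\log\log n)^\alpha$. This holds for every $\alpha>2$, in every fixed dimension and at every test point. The exponent $2$ is sharp: for $\alpha<2$ and $d\ge2$, the coverage of the resulting intervals can tend to zero. For cuts balanced in sample counts, the theorem holds with a larger absolute exponent. In the new range the forest need not have any deterministic scale, so the proof cannot proceed through H\'ajek projections.
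\end{abstract}

\section{Introduction}

A random forest \cite{breiman} averages many regression trees, each trained on a resampled version of the data. Confidence intervals for its predictions are usually justified by taking the resamples to be small. Users prefer large resamples, which give deeper trees and less bias. This paper asks how large the resamples can be before normal inference fails.

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be training examples and let $x$ be a test point. We study the forest with infinitely many trees,
\begin{equation}\label{eq:rf}
\hy=\E_*\big[T(x;\,Z_1^*,\dots,Z_s^*)\big].
\end{equation}
Here $\E_*$ averages, with the data held fixed, over a subsample of size $s$ drawn without replacement and over the internal randomness of the tree $T$. For honest regular trees, Wager \cite{wager} showed that $\hy$ is consistent and asymptotically normal, with a variance that the infinitesimal jackknife \cite{efron} estimates consistently, as long as $s\to\infty$ and $s(\log n)^d/n\to0$.

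Our main result replaces $(\log n)^d$ by a power of $\log\log n$ that does not depend on $d$. For trees with volume-balanced cuts, we find the critical power to be $2$. The result needs a data-dependent normalization, and it needs the cuts to be placed without reference to the points used for prediction. We show that neither requirement can be dropped.

\subsection{Related Work}

Mentch and Hooker \cite{mh} treated subsampled ensembles with $s=o(\sqrt n)$. Wager and Athey \cite{wa} gave the published form of the theory in \cite{wager}. Their Theorem~8 keeps the condition $s(\log n)^d/n\to0$, and their Theorem~1 centers the limit at the regression function when $s\asymp n^\beta$ with $\beta$ close to $1$. Peng, Coleman and Mentch \cite{pcm} proved normality whenever $s/n$ is negligible relative to the share of the base learner's variance that lies in its H\'ajek projection. This allows $s=o(n)$ for nearest neighbors, but their bounds for trees lose a power of $\log n$ that grows with $d$. Juergens \cite{juergens} studies jackknife variance estimates when the H\'ajek projection dominates.

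Subsampling can be avoided if the weights do not depend on the labels being averaged, as in Mondrian forests \cite{cku} and the non-adaptive forests of Shi et al.\ \cite{shi}. Lechner \cite{lechner} arranges this by splitting the sample once for the whole forest, and then estimates the variance from the squared weights. Our variance estimate is of the same kind. In \eqref{eq:rf}, however, the sample is split afresh for each tree, so each label affects the weights of the others. Controlling this feedback is our main task.

\section{Inference for Large-Subsample Forests}

\subsection{A Variance Estimate from the Forest Weights}

A tree predicts with a weighted average $\sum_jS_jY_j$ of labels. A forest is therefore an adaptive nearest neighbors rule \cite{lj}, with
\[
\hy=\sum_{j=1}^nW_jY_j,\qquad W_j=\E_*[S_j]\le s/n.
\]
We estimate the noise level of $\hy$ by
\begin{equation}\label{eq:V}
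\hV=\sum_{j=1}^nW_j^2\,(Y_j-\hy)^2 .
\end{equation}

\subsection{Main Results}

Write $\mu(x)=\E[Y\mid X=x]$ and $\sigma^2(x)=\operatorname{Var}[Y\mid X=x]$. Our assumptions on the data are those of \cite[Theorem 1]{wager}. The conditions on the trees are given in Section~\ref{sec:trees}.

\begin{theo}\label{theo:main}
Let the $Z_i$ be independent and identically distributed in $[0,1]^d\times[-M,M]$. Assume that the density of $X$ is bounded above and below by positive constants, that the first two conditional moments of $Y$ are Lipschitz, and that $\sigma(x)>0$. Let $T$ be regular and honest in the sense of Definitions~\ref{def:reg} and~\ref{def:hon}.

There are a constant $\beta_0<1$, depending on the density bounds and the constants in these definitions, and an absolute constant $\alpha_0$, with the following property. Suppose that
\begin{equation}\label{eq:range}
n^\beta\le s\le\frac{n}{(\log\log n)^\alpha}
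\end{equation}
for fixed $\beta>\beta_0$ and $\alpha$, where $\alpha>2$ if $T$ is volume-balanced and $\alpha>\alpha_0$ if $T$ is count-balanced. Then $\hy\to_p\mu(x)$ and
\begin{equation}\label{eq:clt}
\big(\hy-\mu(x)\big)\big/\hV^{1/2}\Rightarrow N(0,1).
\end{equation}
The same limit holds with $\E[\hy]$ in place of $\mu(x)$.
\end{theo}

As in \cite{wa}, the lower bound on $s$ makes the bias negligible. The improvement is in the upper bound. The next result shows that its exponent is sharp and that the form of Theorem~\ref{theo:main} is forced. The trees in it may depend on $n$.

\begin{theo}\label{theo:neg}
Let $d\ge2$ and $x=0$. Let $X$ be uniform on $[0,1]^d$ and let $Y$ be an independent fair sign, so that $\mu(x)=\E[\hy]=0$. Suppose that $s/n\to0$.
\begin{enumerate}
\item[(a)] If $s\ge n/(\log\log n)^\alpha$ for some $\alpha<2$, there is a volume-balanced regular honest tree for which $\hy/\hV^{1/2}\to_p-\infty$.
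\item[(b)] If $n/(\log n)^{1/3}\le s\le n/(\log\log n)^3$, there is such a tree for which no deterministic sequence $\sigma_n$ satisfies $\hy/\sigma_n\Rightarrow N(0,1)$.
\item[(c)] If $s\ge n/(\log n)^{1/2}$ and the cuts may also use the features of the prediction points, then \eqref{eq:clt} can fail.
\end{enumerate}
\end{theo}

\textbf{Remark: The exponent.} The leaf containing $x$ has about $(\log n)^{d-1}$ essentially different shapes. A group of trees of total probability $(\log n)^{-O(1)}$ can dominate the variance by agreeing on one shape. An event of this probability can constrain about $\log\log n$ labels near $x$, and each is worth about $\sqrt{s/n}$ standard errors. The dimension enters this count only through a constant factor.

\subsection{Growing the Trees}\label{sec:trees}

The subsample is divided at random into a structure set $\cT$ of size $\lfloor s/2\rfloor$ and a prediction set $\cP$ of size $\lceil s/2\rceil$. Using only $Z_\cT$ and auxiliary randomness $\xi$, the tree partitions the cube by recursive axis-aligned cuts. Let $[0,1]^d=R_0\supset R_1\supset\cdots$ be the successive cells containing $x$. Fix constants $\pi,\gamma,c_0>0$ and an integer $k\ge1$.

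\begin{defi}\label{def:reg}
The tree is \emph{regular} if the following hold along the path to $x$.
\begin{enumerate}
\item[(A)] Each of the first $c_0\log s$ cuts falls on any given coordinate with probability at least $\pi$, conditionally on $Z_\cT$ and the earlier cuts.
\item[(B)] The tree is volume-balanced or count-balanced. It is \emph{volume-balanced} if each cut leaves a fraction at least $\gamma$ of the cell's volume on both sides, and every cell of volume above $1/s$ is cut. It is \emph{count-balanced} if each cut leaves a fraction at least $\gamma$ of the cell's structure points on both sides, and every cell with more than $k$ structure points is cut.
\end{enumerate}
\end{defi}

\begin{defi}\label{def:hon}
The tree is \emph{honest} if it predicts $\sum_{j\in\cP}S_jY_j$, where the $S_j$ are nonnegative, sum to one, are computed from $Z_\cT$, $X_\cP$ and auxiliary randomness, and vanish outside every cell $R_t$ that contains at least $k$ prediction points.
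\end{defi}

Condition (A) and count balance go back to Meinshausen \cite{meins}. Subject to (A) and (B), the splitting rule is arbitrary; for example, it may maximize the CART criterion. Definition~\ref{def:hon} formalizes the sample-splitting construction suggested in \cite{wager}. It allows averaging within the leaf, cutting the leaf further to isolate one prediction point, and falling back on an ancestor of an empty leaf. It is narrower than the abstract honesty condition of \cite{wager} and the double-sample trees of \cite{wa}, where all cuts may use $X_\cP$. Theorem~\ref{theo:neg}(c) explains why.

\section{Outline of the Theory}

The classical argument compares the H\'ajek projection, whose variance can be of order $(s/n)(\log n)^{1-d}$, with a remainder whose variance is bounded by a multiple of $(s/n)^2$. We do not make this comparison. We use instead that honesty makes $W_j$ free of $Y_j$, so that the noise in $\hy$ is a discrete Skorohod integral.

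Normal approximation of such integrals by integration by parts is known on Wiener and Poisson spaces \cite{nn,lms}. In particular, \cite{lms} shows that it simplifies when the integrand has no cyclic dependence. Our contribution is to prove that subsampling and the geometry of the leaves make cyclic dependence negligible, with bounds relative to the random size of the weights. All results in this section are proved in the Appendix.

\subsection{Sums with Subsampled Weights}

Let $H$ be a finite set, and let $Y_j$, $j\in H$, be independent. Let $e_j=e_j(Y_j)$ have mean $0$ and variance $1$, with $|e_j|\le M$. Let $\omega\in\{0,1\}^H$ have independent Bernoulli$(\rho)$ entries, where $\rho\le1/10$. Fix $\Lambda\ge2$ such that
\[
|H|\le e^\Lambda,\qquad\kappa:=\sqrt\rho\,\Lambda\le1 .
\]

\begin{defi}\label{def:spread}
A \emph{weight family} consists of functions $g_j(\omega,Y)\in[e^{-\Lambda},1]$, $j\in H$, such that $g_j$ does not depend on $\omega_j$ and depends on $Y$ only through $\{Y_i:\omega_i=1,\ i\ne j\}$. For $B\ge1$, the family is \emph{$B$-spread} if there is a fixed symmetric matrix $Q$, with entries in $[0,B\rho]$ and row sums at most $B$, such that
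\begin{equation}\label{eq:spread}
(1-\omega_j)\,g_j\le\sum_lQ_{jl}\,g_l\qquad\text{for all }j,\omega,Y.
\end{equation}
\end{defi}

Here $\omega$ marks the structure set. Condition \eqref{eq:spread} says that weight on one point comes with weight on about $1/\rho$ others.

\begin{theo}\label{theo:abs}
For a $B$-spread family, set $W_j=\E_\omega g_j$, $u=W/\|W\|$ and $F=\sum_ju_je_j$. There is an absolute constant $q\geq1$ such that, with $C$ depending only on $M$ and $t$,
\[
\E F^2\le CB^q,\qquad
\E\Big|\sum_ju_j^2e_j^2-1\Big|+\big|\E e^{itF}-e^{-t^2/2}\big|\le CB^q\sqrt\rho\,\Lambda .
\]
\end{theo}

\subsection{Forests Have Spread Weights}

Return to the setting of Theorem~\ref{theo:main}, and set
\[
\rho=\lfloor s/2\rfloor/n,\qquad m=(n/s)(\log n)^{d+1},\qquad\lambda=\log m,\qquad\lambda_0=\log(1/\rho).
\]
Let $\theta=\lambda_0$ for volume-balanced trees and $\theta=\lambda$ for count-balanced trees. For large $n$, \eqref{eq:range} gives $\lambda_0\le\lambda=O(\rho^{-1/\alpha})$. Fix a neighborhood $\cN$ of $x$ in the cube on which $\sigma(x)/2\le\sigma\le2\sigma(x)$.

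\begin{lemm}\label{lem:loc}
There is $b\in(0,1]$ such that $\E\sum_jW_j\|X_j-x\|=O(s^{-b})$. Moreover, for every $A>0$ there are $C>0$ and cells $R\subseteq R^+$ on the path to $x$, determined by $(Z_\cT,\xi)$, such that with probability $1-O(m^{-1}+s^{-b})$,
\begin{equation}\label{eq:loc}
A\lambda_0/s\le\vol R\le C\theta/s,\qquad A\lambda/s\le\vol R^+\le C\lambda/s,\qquad R^+\subseteq\cN .
\end{equation}
\end{lemm}

We take $\beta_0=1/(1+2b)$, so that $s^{-b}=o(m^{-1/2})$. Let $w_j=\E_*[S_j\mid\cT,\xi]$. This quantity is at most $2\rho$, vanishes for $j\in\cT$, and involves no labels other than $Y_\cT$. Below, a capital $W$ denotes the $\E_*$-average of the corresponding $w$.

\begin{lemm}\label{lem:dec}
We can write $w=w'+w''+w'''$, with nonnegative terms that involve no labels other than $Y_\cT$, so that the following hold.
\begin{enumerate}
\item[(i)] $\|W'\|^{-1}=O_p(m^{1/2})$, $\ \|W''\|^2=o_p(\rho^q\|W'\|^2)$, and $\|W'''\|_1=o_p(m^{-1/2})$.
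\item[(ii)] On an event that depends only on the features and has probability tending to one, $w'$ and $w''$ are supported on sets $H'$ and $H''$ of at most $m$ points in $\cN$, determined by the features. Moreover $|H'|\ge1/(4\rho)$, and $w'_j\le\sum_{l\in H'}Q^0_{jl}w'_l$ for $j\in H'$. Here $Q^0$ is a nonnegative symmetric matrix determined by the features, with entries $O(\rho\lambda_0^d)$ and row sums $O(\theta\lambda_0^d)$.
\end{enumerate}
\end{lemm}

Theorem~\ref{theo:main} follows by applying Theorem~\ref{theo:abs} to $w'$ with $\Lambda\asymp\lambda$ and $B\asymp\theta\lambda_0^d$, and to $w''$ with a trivial choice of $Q$.

\section{Counterexamples}

In this section we prove Theorem~\ref{theo:neg}. Let $\ell=\lceil\log_2s\rceil$, $\ell_0=\lfloor\ell/(2d)\rfloor$ and $\ell_1=\ell-d\ell_0$. In all three parts, $n/s\le\ell$ for large $n$.

For $0\le r\le\ell_1$, let $T_r$ make $\ell$ levels of midpoint cuts. The first $\ell_0$ directions are uniformly random. The next $(d-1)\ell_0$ bring the number of cuts on each coordinate to $\ell_0$. Then come $r$ cuts on coordinate $1$ and $\ell_1-r$ cuts on coordinate $2$. The tree predicts with a uniformly chosen prediction point from the last cell on the path that contains one. Any choice of $r$ based on $(Z_\cT,\xi)$ gives a volume-balanced regular honest tree.

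Let $B_r$ be the leaf of $x$, and let $B_r^+$ be its ancestor $\lceil2\log_2\ell\rceil$ levels up. Then
\[
\vol B_r=2^{-\ell},\qquad\vol B_r^+\ge\ell^2/(2s),\qquad\vol(B_r^+\cap B_{r'}^+)=O(\ell^42^{-|r-r'|}/s).
\]
With probability tending to one, the sample therefore has three properties. First, $B_0$ holds $n_0\asymp1/\rho$ points, whose labels have sum $\Sigma=o(n_0)$. Second, for every $r$, the set $\cP$ misses $B_r^+$ with $\PP_*$-probability at most $n^{-10}$. Third, no point lies in $B_r^+\cap B_{r'}^+$ with $|r-r'|>8\log_2\ell$. We work on this event.

Let $T^\circ$ be $T_r$ with $r$ uniform. Its forest weights $W^\circ$ do not depend on the labels, and
\begin{equation}\label{eq:diffuse}
\|W^\circ\|^2\le\max_jW_j^\circ=O(\rho\,\ell^{-1}\log\ell).
\end{equation}

\textbf{Part (a).} Let $k_n=\lceil\rho^{-1/2}\log(1/\rho)\rceil$. Let $\cE'$ be the event that $\cT$ has exactly $k_n$ points in $B_0$, and let $\cE\subseteq\cE'$ be the event that these all have label $+1$. Use $T_0$ on $\cE$ and $T^\circ$ otherwise. If $n_+\asymp1/\rho$ is the number of positive labels in $B_0$, then
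\[
p:=\PP_*(\cE)=(1+o(1))\binom{n_+}{k_n}\rho^{k_n}(1-\rho)^{n_0-k_n}\ge e^{-O(k_n\log k_n)}=\ell^{-o(1)},
\]
where the last step uses $\alpha<2$. We have
\[
\hy=\E_*T^\circ+p\,\big(\E_*[T_0\mid\cE]-\E_*[T^\circ\mid\cE]\big).
\]
Conditionally on $\cE'$, the average weights of $T_0$ and $T^\circ$ are free of the labels and at most $2\rho$. Hence $\E_*[T_0\mid\cE']$ and $\E_*[T^\circ\mid\cE']$ are $O_p(\sqrt\rho)$.

Conditioning on $\cE$ instead changes only which points of $B_0$ belong to $\cT$. For $T_0$, this leaves unchanged both the weights outside $B_0$ and the total weight inside $B_0$, which is bounded below. It moves the mean selected label in $B_0$ from $\Sigma/n_0$ to $(\Sigma-k_n)/(n_0-k_n)$, a decrease of order $k_n\rho$. For $T_r$ with $r>8\log_2\ell$, the conditional mean changes by $O(n^{-10}/p)$. So for $T^\circ$ it changes by $O(\ell^{-1}\log\ell)$.

Together with \eqref{eq:diffuse}, this gives $\hy\le-c\,p\,k_n\rho+O_p(p\sqrt\rho)$ for some $c>0$. Also
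\[
\hV^{1/2}\le2\|W\|\le2\|W^\circ\|+2p\sqrt{2\rho}=O(p\sqrt\rho).
\]
Since $k_n\sqrt\rho\to\infty$, part (a) follows.

\textbf{Part (b).} Fix a cube of volume $1/n$ at the corner opposite $x$. Use $T_0$ if $\cT$ has a point in this cube, and $T^\circ$ otherwise. With probability tending to $1/e$ the cube is empty, and then $W=W^\circ$. Otherwise, $B_0$ receives total weight at least $c\rho$, so $\|W\|^2\ge c'\rho^3$. This exceeds the bound \eqref{eq:diffuse} by a diverging factor.

Theorem~\ref{theo:main} gives $\hV=(1+o_p(1))\|W\|^2$ and $\hy/\hV^{1/2}\Rightarrow N(0,1)$. If also $\hy/\sigma_n\Rightarrow N(0,1)$, then $\log(\|W\|/\sigma_n)$ would be tight. This contradicts the previous paragraph.

\textbf{Part (c).} Fix a dyadic cube at $x$ with volume of order $1/n$. If $\cP$ has a point in it, let the tree cut down to this cube after its first $d\ell_0$ levels. Otherwise use $T^\circ$. With probability bounded below, the cube holds exactly one sample point $i$. Then $W_i\ge\rho$, while the other weights are free of the labels and at most $W_j^\circ$. Since $\|W^\circ\|=o(\rho)$, we get $\hy/\hV^{1/2}=Y_i+o_p(1)$ on this event, which rules out a normal limit. \qed

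\section{Conclusion}

For sample-splitting honest trees, the logarithmic subsampling condition is needed by the projection argument but not for normal inference. With volume-balanced cuts, the interval $\hy\pm z\hV^{1/2}$ is asymptotically exact for $s$ up to $n/(\log\log n)^{2+\epsilon}$. For $d\ge2$ it can fail completely at $s=n/(\log\log n)^{2-\epsilon}$. We have not determined what happens at the exponent $2$ itself, the best exponent for count-balanced trees, or whether infinitesimal jackknife intervals remain conservative in the new range.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{theo:abs}}

In this proof, $\lesssim$ and $O(\cdot)$ hide a factor $CB^c$ with $c$ absolute. For matrices, $\|\cdot\|$ is the Frobenius norm, and inequalities and absolute values are entrywise. A vector $c$ is \emph{flat} if $\|c\|\lesssim1$ and $\|c\|_\infty\lesssim\sqrt\rho$. Let $N=\|W\|$. The matrix $Q$ maps unit vectors to flat vectors, and \eqref{eq:spread} gives $(1-\rho)W\le QW$. Hence $u$ and $\bar u=u+Qu$ are flat.

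For $I\subseteq H$, let $g^I$ be $g$ evaluated with $\omega_i$ set to $0$ for all $i\in I$. This is again a $B$-spread family, and a superscript $I$ marks quantities computed from it. In particular, $W^I$ is free of $Y_I$, $W_j^j=W_j$, and $W^l\le W/(1-\rho)$. The labels are held fixed in Steps 1--3.

\medskip\noindent\textbf{Step 1: First differences.}
Write $\bo=\omega-\rho$. Let $\nu_j$ be the law of $\omega$ tilted by $g_j$; its density is at most $e^\Lambda$. Define
\[
a_{lj}=\E_{\nu_j}\bo_l,\qquad\Delta_{lj}=W_j-W_j^l=\frac{W_ja_{lj}}{1-\rho},\qquad J=\Delta/N .
\]
Note that $a_{lj}\ge-\rho$ and $a_{jj}=0$. If $|c_l|\le1/2$, Jensen's inequality gives
\[
\sum_lc_la_{lj}\le\log\E_{\nu_j}e^{\langle c,\bo\rangle}\le\Lambda+\rho\|c\|^2 .
\]
Taking $c_l=\min\{a_{lj}/(2\rho),1/2\}$, we obtain
\begin{equation}\label{eq:lev1}
\sum_l\min\{a_{lj}^2/\rho,\ |a_{lj}|\}\le4\Lambda .
\end{equation}
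This is a biased form of Chang's inequality; compare the entropy proof in \cite{imr}.

Call $l$ \emph{large for $j$} if $a_{lj}>\rho$, and let $P_{lj}=u_ja_{lj}\one\{a_{lj}>\rho\}$. By \eqref{eq:lev1}, at most $4\Lambda/\rho$ indices are large for $j$, and for flat $c$,
\begin{equation}\label{eq:cons}
\sum_la_{lj}^2\lesssim\Lambda,\qquad\sum_l|c_la_{lj}|\lesssim\kappa,\qquad\sum_lP_{lj}\lesssim\Lambda u_j,\qquad\|P\|\lesssim\sqrt\Lambda .
\end{equation}
Call a nonnegative matrix $\Gamma$ \emph{small} if $\|\Gamma_{\cdot j}\|\lesssim\sqrt{\rho\Lambda}\,\bar u_j$ for all $j$. The letter $\Gamma$ will denote small matrices that may change from line to line. We claim that
\begin{equation}\label{eq:maj}
P\lesssim PQ+\Gamma,\qquad|\Delta^I|/N\lesssim PQ+\Gamma^I\quad\text{for }|I|\le1,
\end{equation}
where each $\Gamma^I$ is small with respect to the same vector $\bar u$.

For the first bound, multiply \eqref{eq:spread} by $\omega_l$, with $l\ne j$, and average. This gives
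\[
(1-\rho)u_j(\rho+a_{lj})\le2\rho(Qu)_j+(PQ)_{lj},
\]
and we need it only for the $O(\Lambda/\rho)$ indices that are large for $j$. For the second bound, the entries with $a^I_{lj}\le\rho$ form a small matrix, by \eqref{eq:lev1} for $g^I$ and $W^I\lesssim W$. For each of the $O(\Lambda/\rho)$ other values of $l$, we have $\Delta^I_{lj}\lesssim\E_\omega[g_j\omega_l]\lesssim N(P_{lj}+\rho u_j)$. This proves \eqref{eq:maj}.

We also need to control the norm. Let $\delta_l=1-N^l/N\in[-1,1]$ and $\chi_l=\sum_ju_j^2|a_{lj}|$. Expanding $(N^l)^2$ shows that $|\delta_l|\lesssim\chi_l$. The vector $\chi$ is a convex combination of the vectors $|a_{\cdot j}|$, so it satisfies the first two bounds in \eqref{eq:cons}. Call $l$ \emph{special} if $\chi_l>1/10$, and \emph{ordinary} otherwise. There are $O(\Lambda)$ special indices. For ordinary $j\ne l$, the inequality $W_i^{jl}\ge\E_\omega[g_i(1-\omega_j-\omega_l)]$ gives
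\[
N^{jl}\ge\langle u,W^{jl}\rangle\ge N(1-2\rho-\chi_j-\chi_l)\ge0.6N ,
\]
and similarly $N^j\ge0.6N$.

Let $\tu_j=W_j/N^j$, which is free of $Y_j$. It is an entry of the flat vector $u^j$, so $\tu_j\lesssim\sqrt\rho$. For ordinary $j$ we also have $\tu_j\le2u_j$. It follows that $\tu$ is flat and that
\begin{equation}\label{eq:tilde}
\sum_j|\tu_j-u_j|=\sum_j\tu_j|\delta_j|\lesssim\kappa .
\end{equation}

\medskip\noindent\textbf{Step 2: Second differences.}
Let $\|\cdot\|_\Lambda$ be the $L^\Lambda$ norm with respect to $\omega$. Hoeffding's and Bernstein's inequalities give
\begin{equation}\label{eq:mom}
\|\langle c,\bo\rangle\|_\Lambda\lesssim\min\big\{\sqrt\Lambda\|c\|,\ \sqrt{\rho\Lambda}\|c\|+\Lambda\|c\|_\infty\big\}.
\end{equation}
Also, $\E_\nu|\zeta|\le e\|\zeta\|_\Lambda$ for any random variable $\zeta$ and any law $\nu$ with density at most $e^\Lambda$.

Let $\mathsf C$ be either the identity on $\mathbb R^H$, with $A=\sqrt\Lambda$, or the inner product with a fixed flat vector, with $A=\kappa$. Denote its columns by $\mathsf C_i$. We claim that
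\begin{gather}
\|\mathsf C\Delta_{\cdot j}\|\lesssim AW_j,\qquad\|\mathsf C(\Delta_{\cdot j}-\Delta^l_{\cdot j})\|\lesssim AW_j(\rho+|a_{lj}|),\label{eq:two1}\\
\sum_{l\text{ not large for }j}\|\mathsf C(\Delta_{\cdot j}-\Delta^l_{\cdot j})\|^2\lesssim A^2\rho\Lambda\,W_j^2 .\label{eq:two2}
\end{gather}
Put $\zeta^l=\sum_{i\ne l}\bo_i\mathsf C_i$. By \eqref{eq:mom}, the projections of $\zeta^l$ and $\mathsf C\bo$ on any unit vector have $L^\Lambda$ norm $O(A)$. The first bound follows, since $\mathsf C\Delta_{\cdot j}=W_j\E_{\nu_j}[\mathsf C\bo]/(1-\rho)$. Next,
\[
\mathsf C(\Delta_{\cdot j}-\Delta^l_{\cdot j})=\Delta_{lj}\mathsf C_l+\frac{W_j\,\beta_l}{(1-\rho)^2},\qquad\beta_l=\E_{\nu_j}[\bo_l\zeta^l].
\]
Since $\|\mathsf C_l\|\lesssim A$, the first term satisfies both remaining bounds by \eqref{eq:lev1}. Under $\nu_j$, given either value of $\omega_l$, the other coordinates still have density at most $e^\Lambda$. Thus $\|\beta_l\|\lesssim A\,\E_{\nu_j}|\bo_l|\lesssim A(\rho+|a_{lj}|)$, which completes \eqref{eq:two1}.

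Now let $\Theta^2=\sum_l\|\beta_l\|^2$, where sums over $l$ are restricted to indices that are not large for $j$. Then $\Theta^2=\E_{\nu_j}\sum_l\bo_l\langle\beta_l,\zeta^l\rangle$ is the tilted mean of a quadratic form with zero diagonal. The decoupling inequality \cite[Theorem 6.1.1]{vershynin} bounds the $L^\Lambda$ norm of such a form by four times that of the form in which one copy of $\bo$ is replaced by an independent copy. Apply the second bound in \eqref{eq:mom} to that copy, and then Minkowski's inequality. This gives
\[
\Theta^2\lesssim\sqrt{\rho\Lambda}\,\Big(\sum_l\|\langle\beta_l,\zeta^l\rangle\|_\Lambda^2\Big)^{1/2}+\Lambda|H|^{1/\Lambda}\max_l\|\langle\beta_l,\zeta^l\rangle\|_\Lambda\lesssim\sqrt{\rho\Lambda}\,A\Theta+\Lambda A^2\rho .
\]
Hence $\Theta\lesssim A\sqrt{\rho\Lambda}$, which proves \eqref{eq:two2}.

\medskip\noindent\textbf{Step 3: Cyclic dependence.}
We consider three choices of $(V_j)_{j\in H}$, each with its own scale $A$:
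\[
V_j=\tu_j\ \ (A=1),\qquad V_j=\frac{\Delta_{\cdot j}}{N^j}\ \ (A=\sqrt\Lambda),\qquad V_j=v_j:=\sum_i\frac{e_iW_i^j\Delta_{ij}}{(N^j)^2}\ \ (A=\kappa).
\]
In each case $V_j$ is free of $Y_j$, and $V_j^l$ is free of $Y_j$ and $Y_l$. For $v_j$ this uses $\Delta_{jj}=\Delta^l_{lj}=0$. By \eqref{eq:two1}, $\|V_j\|\lesssim A\tu_j$ and $\|V_j^l\|\lesssim A\tu_j^l$. Put $\Xi_{lj}=\|V_j-V_j^l\|/A$ for $l\ne j$. We will show that
\begin{equation}\label{eq:trace}
\sum_{j\ne l}\Xi_{lj}\Xi_{jl}\lesssim\kappa,\qquad\sum_{j,l}|J_{lj}J_{jl}|\lesssim\kappa .
\end{equation}
The key estimate is that, for ordinary $j\ne l$,
\begin{equation}\label{eq:key}
\Xi_{lj}\lesssim(PL)_{lj}+\Gamma_{lj},\qquad L=Q\big(I+uu^\top+|J|/\kappa\big).
\end{equation}
For such indices $N^j\asymp N^{jl}\asymp N$. By \eqref{eq:maj}, the change in the denominator of $V_j$ contributes to $\Xi_{lj}$ at most a multiple of
\[
u_j\frac{|N^j-N^{jl}|}{N}\lesssim u_j\sum_iu_i\frac{|\Delta^j_{li}|}{N}\lesssim(PQuu^\top)_{lj}+u_j\sum_i\Gamma^j_{li}u_i .
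\]
The last term defines a small matrix, by the triangle inequality over $i$.

For the first two choices of $V$, the change in the numerator contributes $O(PQ+\Gamma)$, by \eqref{eq:maj}, \eqref{eq:two1} and \eqref{eq:two2}. For the third, let $c_i=e_iW_i^j/N$ and $c^l_i=e_iW_i^{jl}/N$; both vectors are flat. The change in the numerator, divided by $N^2$, is
\[
\langle c-c^l,J_{\cdot j}\rangle+\langle c^l,\Delta_{\cdot j}-\Delta^l_{\cdot j}\rangle/N .
\]
By \eqref{eq:maj}, the first term is $O\big((PQ|J|)_{lj}+\sum_i\Gamma^j_{li}|J_{ij}|\big)$. The sum here is $\kappa$ times a small matrix, since $\sum_i\bar u_i|J_{ij}|\lesssim\kappa u_j$.

If $l$ is large for $j$, the second term is $O(\kappa P_{lj})$ by \eqref{eq:two1}. Otherwise write $c^l=c-(c-c^l)$. The part involving $c$ is $\kappa$ times a small matrix, by \eqref{eq:two2}. The other part is $O(\|c-c^l\|\sqrt\Lambda\,\rho\,u_j)$, by \eqref{eq:two1}. Since $\sum_l\|c-c^l\|^2\lesssim\Lambda$, it too is $\kappa$ times a small matrix. This proves \eqref{eq:key}.

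By \eqref{eq:cons}, $L^\top$ maps unit vectors to flat vectors. Therefore $\|PL\|\lesssim\sqrt\Lambda$, and
\[
\|LP_{\cdot j}\|=\sup_{\|z\|=1}\langle L^\top z,P_{\cdot j}\rangle\lesssim\sqrt\rho\sum_lP_{lj}\lesssim\kappa u_j .
\]
It follows that
\[
\operatorname{tr}\big[(PL+\Gamma)^2\big]\le\|LP\|^2+2\|PL\|\,\|\Gamma\|+\|\Gamma\|^2\lesssim\kappa^2+\kappa+\rho\Lambda\lesssim\kappa .
\]
This bounds the contribution of ordinary pairs to the first sum in \eqref{eq:trace}. It also bounds the second sum, since $|J|\lesssim PL+\Gamma$ by \eqref{eq:maj}.

It remains to treat pairs with a special index. We claim that, for every $j$ and every flat $c\ge0$,
\begin{equation}\label{eq:col}
\sum_{l\ne j}c_l\,\Xi_{lj}\lesssim\kappa\sqrt\rho .
\end{equation}
Replacing $g$ by $g^j$ leaves the column $\Xi_{\cdot j}$ unchanged and makes $j$ ordinary, so we may assume that $j$ is ordinary. By \eqref{eq:key} and \eqref{eq:cons}, the ordinary $l$ contribute $O\big(\kappa(L^\top u)_j+\sqrt{\rho\Lambda}\,\bar u_j\big)=O(\kappa\sqrt\rho)$. Each of the $O(\Lambda)$ special $l$ contributes $O(\rho)$. This proves \eqref{eq:col}.

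Finally, $\Xi_{jl}\lesssim\tu_l+\tu_l^j$, and the right side is flat as a vector indexed by $l$. Summing \eqref{eq:col} over the special $j$ gives $O(\Lambda\kappa\sqrt\rho)=O(\kappa^2)$, which completes \eqref{eq:trace}.

\medskip\noindent\textbf{Step 4: Second moments.}
For $j\ne l$, integrating out $Y_l$ and then $Y_j$ shows that
\[
\E\big[e_je_l\langle V_j,V_l\rangle\big]=\E\big[e_je_l\langle V_j-V_j^l,\,V_l-V_l^j\rangle\big].
\]
By \eqref{eq:trace}, $\E\|\sum_jV_je_j\|^2\lesssim A^2$ for all three choices of $V$. Define
\[
D_i=u_ie_i+\sum_jJ_{ij}e_j .
\]
By \eqref{eq:tilde}, replacing $N^j$ by $N$ in the first two choices changes $\sum_jV_je_j$ by $O(A\kappa)$. Hence
\begin{equation}\label{eq:L2}
\E F^2\lesssim1,\qquad\E\|D\|^2\lesssim\Lambda,\qquad\E\Big(\sum_jv_je_j\Big)^2\lesssim\kappa^2 .
\end{equation}
Since $|\tu_j^2-(\tu_j^l)^2|\lesssim\sqrt\rho\,|\tu_j-\tu_j^l|$, the same argument gives $\E(\sum_j\tu_j^2(e_j^2-1))^2\lesssim\rho$. With \eqref{eq:tilde}, this yields $\E|\sum_ju_j^2e_j^2-1|\lesssim\kappa$.

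\medskip\noindent\textbf{Step 5: The characteristic function.}
We use Tikhomirov's form of Stein's method \cite{tikh}. Let $\Phi=e^{itF}$ and $\varphi(t)=\E\Phi$. Let $\Phi_l=e^{itF_l}$, where
\[
F_l=\sum_{j\ne l}W_j^le_j/N^l=(F-D_l)/(1-\delta_l).
\]
Both $\Phi_l$ and $\tu_l$ are free of $Y_l$, so $\E[\tu_le_l\Phi_l]=0$. By \eqref{eq:tilde},
\[
\E[F\Phi]=\sum_l\E\big[u_le_l(\Phi-\Phi_l)\big]+O(\kappa).
\]
Using Taylor's formula when $|\delta_l|\le1/2$, and $|\Phi_l-e^{it(F-D_l)}|\le2$ otherwise, we get
\[
\Phi-\Phi_l=itD_l\Phi+O\big(D_l^2+|\delta_l|(1+|F|+|D_l|)\big).
\]
The remainders, multiplied by $u_l$ and summed, are $O\big(\sqrt\rho\|D\|^2+\kappa(1+|F|)+\sqrt{\rho\Lambda}\|D\|\big)$. This has mean $O(\kappa)$ by \eqref{eq:L2}. For the main term, $W_l=W_l^j+\Delta_{jl}$ gives the identity
\[
\sum_lu_le_lD_l=\sum_lu_l^2e_l^2+\sum_j(1-\delta_j)^2v_je_j+\sum_{j,l}e_je_lJ_{jl}J_{lj}.
\]
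By Step 4, \eqref{eq:tilde} and \eqref{eq:trace}, this equals $1+O(\kappa)$ in $L^1$. Thus $\varphi'(t)=i\,\E[F\Phi]=-t\varphi(t)+O(\kappa)$, locally uniformly in $t$. Integrating from $\varphi(0)=1$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:loc}}

From here on, implicit constants depend only on the model and on fixed parameters. Let $t_0=\lfloor c\log s\rfloor$, with $c\le c_0$ so small that $\gamma^{t_0}\ge s^{-1/4}$.

In the volume-balanced case, each of the first $t_0$ cuts removes a fixed fraction of the side that it cuts, and $\vol R_{t_0}\ge s^{-1/4}$. In the count-balanced case, the Vapnik--Chervonenkis inequality shows that, with probability $1-O(1/s)$, the empirical measure of $X_\cT$ is within $s^{-1/3}$ of the true measure on all boxes. Both children of each of the first $t_0$ cuts have empirical measure at least $s^{-1/4}$. By the density bounds, the same two conclusions then hold up to constants.

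Condition (A) now gives $\E\operatorname{diam}R_{t_0}\lesssim(1-c')^{t_0}+1/s\lesssim s^{-b}$ for some $c'>0$ and $b\in(0,1]$. The cell $R_{t_0}$ has at least $k$ prediction points except with probability $O(1/s)$, which proves the first claim. Markov's inequality gives $\PP(R_{t_0}\not\subseteq\cN)\lesssim s^{-b}$. Any cell on the path with volume $O(\lambda/s)$ lies in $R_{t_0}$, outside the exceptional event above. So only the volume bounds remain.

For volume-balanced trees, take the last cells with volume at least $A\lambda_0/s$ and $A\lambda/s$ respectively. For count-balanced trees, let $R=R^+$ be the last cell with at least $A'\lambda$ structure points. It has at most $A'\lambda/\gamma$ of them.

Every box containing $x$ lies in a box centered at $x$ with dyadic sides and at most $4^d$ times its volume. It also contains a box with a corner at $x$, dyadic sides, and at least $4^{-d}$ times its volume. Thus, if $\vol R<A\lambda/s$, then $R$ lies in one of $O((\log n)^d)$ fixed boxes of volume $O(A\lambda/s)$. If $\vol R>C\lambda/s$, then $R$ contains one of $O((\log n)^d)$ fixed boxes of volume of order $C\lambda/s$. Choose $A'$ large and then $C$ large. By Chernoff's bound, these two events have probability $O((\log n)^dm^{-2})=O(1/m)$. \qed

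\subsection{Proof of Lemma~\ref{lem:dec}}

Let $\tau=q+d+4$, and let $A$ be a large constant. For $\vartheta\in\{\theta,\lambda\}$, let $\cU(\vartheta)$ be the family of sets
\[
U_r=\{y\in\cN:|y_i-x_i|\le2^{-r_i}\text{ for all }i\},\qquad r\in\mathbb Z_{\ge0}^d,
\]
where $\sum_ir_i$ is fixed so that $2^{-\sum r_i}\asymp\vartheta/s$. Each family has $O((\log n)^{d-1})$ members. If the implied constant in $\asymp$ is large enough, then under \eqref{eq:loc} we can choose $U\in\cU(\theta)$ containing $R$ and $U^+\in\cU(\lambda)$ containing $R^+$. If \eqref{eq:loc} fails, let $U^+$ be a fixed member of $\cU(\lambda)$. Thus $U^+$ is a function of $(Z_\cT,\xi)$.

Let $h(y)=\prod_i|y_i-x_i|$, and call $\{y:h(y)\le\rho^\tau/s\}$ the \emph{core}. If $y\in U_r$, the ratios $2^{-r_i}/|y_i-x_i|$ are at least one and have product of order $\vartheta/(s\,h(y))$. Consequently,
\begin{equation}\label{eq:overlap}
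\#\{U_r\in\cU(\vartheta):y\in U_r\}\lesssim\Big(1+\log_+\frac{\vartheta}{s\,h(y)}\Big)^d .
\end{equation}
A product of $d$ independent uniform variables is at most $z\le1$ with probability $O(z(1+\log(1/z))^{d-1})$. So the core meets each member of $\cU(\lambda)$ in a set of probability $O(\rho^\tau\lambda^{d-1}/s)$.

Since $1/\rho\gg\lambda\ge\log\log n$, Chernoff and union bounds show that the following hold with probability tending to one:
\begin{itemize}
\item each member of $\cU(\vartheta)$ has $O(\vartheta/\rho)$ sample points;
\item each member of $\cU(\lambda)$ has at most $1/(8\rho)$ sample points in the core;
\item $\min_jh(X_j)\ge1/(n(\log n)^d)$.
\end{itemize}
We work on this event. Let $H'$ index the sample points in $\bigcup\cU(\theta)$ outside the core, and let $H''$ index those in $\bigcup\cU(\lambda)$. Both sets have at most $m$ elements.

Call $(\cT,\xi)$ \emph{good} if \eqref{eq:loc} holds and $R$ contains at least $cA\lambda_0/\rho$ sample points outside $\cT$, where $c$ is a small constant depending on the density. The points outside $\cT$ are independent of $R$, so $(\cT,\xi)$ is good with probability $1-O(m^{-1}+s^{-b})$. For good pairs, let $w'$ be the restriction of $w$ to $R$ minus the core, and let $w''$ be its restriction to the rest of $R^+$. For other pairs, set $w'=w''=0$.

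If $A$ is large, a box of volume at least $A\lambda/s$ has fewer than $k$ prediction points with probability at most $1/m$. Hence $\E\|W'''\|_1=O(m^{-1}+s^{-b})=o(m^{-1/2})$.

Given the data and a good pair, the number of prediction points in $R$ is hypergeometric with mean at least $cA\lambda_0$. For large $A$, it is less than $k$ with probability at most $\rho^\tau$. So the total of $w$ outside $R$ is at most $\rho^\tau$. The total of $w$ on the core within $R$ is at most $1/4$. Therefore $\sum_lw'_l\ge1/2$ for every good pair. Since $w'_j\le2\rho$, this shows that $|H'|\ge1/(4\rho)$ with probability tending to one. It also shows that
\[
w'_j\le\sum_{l\in H'}Q^0_{jl}w'_l,\qquad Q^0_{jl}=4\rho\,\#\{U_r\in\cU(\theta):X_j,X_l\in U_r\}.
\]
By \eqref{eq:overlap}, a point outside the core lies in $O(\lambda_0^d)$ members of $\cU(\theta)$. This proves (ii).

For the rest of the proof, $r$ indexes $\cU(\lambda)$. Let $p_r=\PP_*(U^+=U_r)$, so that $\|p\|^2\gtrsim(\log n)^{1-d}$. Split $W'$ into nonnegative vectors according to the value of $U^+$. The $r$-th vector is supported on $O(\lambda/\rho)$ points and has total at least $\frac12\PP_*(U^+=U_r,\text{ good})$. Since $\PP_*(\text{not good})=o_p(\|p\|)$, with probability tending to one we have
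\begin{equation}\label{eq:lower}
\|W'\|^2\gtrsim(\rho/\lambda)\|p\|^2\gtrsim1/m .
\end{equation}

Finally, let $p_r^j=\PP_*(U^+=U_r,\ j\notin\cT)\le p_r$. The vector $p^j$ is nonzero and is independent of $Z_j$. With $\psi(y)=\rho^\tau+\one\{y\in\text{core}\}$, we have
\[
W''_j\le\psi(X_j)\sum_rp_r^j\,\one\{X_j\in U_r\}.
\]
By \eqref{eq:overlap} and the bound on $\min_jh(X_j)$, this sum has $O(\lambda^d)$ nonzero terms. By Cauchy--Schwarz,
\[
\frac{\|W''\|^2}{\|p\|^2}\lesssim\lambda^d\sum_j\sum_r\frac{(p_r^j)^2}{\|p^j\|^2}\,\psi(X_j)^2\one\{X_j\in U_r\}.
\]
By independence, the unconditional mean of the right side is at most
\[
\lambda^dn\max_r\E\big[\psi(X)^2\one\{X\in U_r\}\big]\lesssim\lambda^{2d}\rho^{\tau-1}.
\]
Combining this with \eqref{eq:lower} and $\lambda\lesssim\rho^{-1/2}$ gives $\|W''\|^2/\|W'\|^2=O_p(\rho^{\tau-d-3})=o_p(\rho^q)$. \qed

\subsection{Proof of Theorem~\ref{theo:main}}

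Let $\varepsilon_j=Y_j-\mu(X_j)$, $\Lambda=(q+2)\lambda$ and $\eta=e^{-\Lambda}$. Then $\kappa=\sqrt\rho\,\Lambda=O(\rho^{1/2-1/\alpha})\to0$. Work on the event in Lemma~\ref{lem:dec}(ii), and let $(H,\bar w)$ be either $(H',w')$ or $(H'',w'')$. Condition on all features and on the labels outside $H$, and set $e_j=\varepsilon_j/\sigma(X_j)$ for $j\in H$.

We first pass to Bernoulli sampling. The vector $\omega=(\one\{j\in\cT\})_{j\in H}$ has density
\[
f(\omega)=\frac{\PP\big(\operatorname{Bin}(n-|H|,\rho)=n\rho-\sum_j\omega_j\big)}{\PP\big(\operatorname{Bin}(n,\rho)=n\rho\big)}
\]
with respect to the Bernoulli$(\rho)$ product law. Since $|H|\le m\le n/2$, this density is bounded by an absolute constant. Define
\[
G_j(\omega)=c\,\sigma(X_j)f(\omega)\,\E_*[\bar w_j\mid\omega],
\]
with $G_j=0$ where $f=0$, and with the constant $c>0$ chosen so that $G_j\le1/2$. Let $g_j$ be $\eta$ plus the value of $G_j$ after setting $\omega_j=0$. Then $g$ is a weight family. Since $G_j$ vanishes when $\omega_j=1$,
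\[
\E_\omega g_j=\eta+\frac{c}{1-\rho}\,\sigma(X_j)\overline W_j .
\]

Take $\bar w=w'$. The values of $\sigma$ on $\cN$ differ by a factor of at most $4$, so $G\le4Q^0G\le4Q^0g$. Also $\eta\le|H|^{-1}\sum_lg_l$. Thus \eqref{eq:spread} holds with $Q_{jl}=4Q^0_{jl}+1/|H|$ and $B=O(\theta\lambda_0^d)$.

In the volume-balanced case, $B$ is of the order of a power of $\log(1/\rho)$, so $B^q\kappa\to0$ for every $\alpha>2$. In the count-balanced case, $B^q\kappa=O(\lambda_0^{dq}\rho^{1/2-(q+1)/\alpha})$, which tends to zero for $\alpha>\alpha_0:=2q+2$. The added constant $\eta$ is negligible, because $\eta|H|=o_p(\|W'\|)$. With $N'^2=\sum_jW_j'^2\sigma^2(X_j)\asymp\|W'\|^2$, Theorem~\ref{theo:abs} therefore gives
\begin{equation}\label{eq:mainpart}
\frac1{N'}\sum_jW'_j\varepsilon_j\Rightarrow N(0,1),\qquad\frac1{N'^2}\sum_jW_j'^2\varepsilon_j^2\to_p1 .
\end{equation}

Now take $\bar w=w''$. Here \eqref{eq:spread} holds trivially with $Q=I$ and $B=1/\rho$. The second moment bound in Theorem~\ref{theo:abs}, together with Lemma~\ref{lem:dec}(i) and $1/\rho\le m$, gives
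\[
\sum_jW''_j\varepsilon_j=O_p\big(\rho^{-q/2}(\|W''\|+\eta\sqrt m)+\eta m\big)=o_p(N').
\]
Lemmas~\ref{lem:loc} and~\ref{lem:dec} show that $\|W'''\|_1$ and $\sum_jW_j|\mu(X_j)-\mu(x)|$ are also $o_p(N')$. Hence
\[
\hy-\mu(x)=\sum_jW'_j\varepsilon_j+o_p(N').
\]
This tends to zero in probability, since $N'^2=O(s/n)$. Writing
\[
Y_j-\hy=\varepsilon_j+\big(\mu(X_j)-\mu(x)\big)+\big(\mu(x)-\hy\big)
\]
and applying the triangle inequality in $\ell^2$, we obtain $\hV^{1/2}=(\sum_jW_j'^2\varepsilon_j^2)^{1/2}+o_p(N')$. Now \eqref{eq:clt} follows from \eqref{eq:mainpart}. Finally, honesty gives $\E[W_j\varepsilon_j]=0$, so $\E[\hy]-\mu(x)=O(s^{-b})=o_p(N')$. \qed

\end{document}
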